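# On the Dispensability of D-Separation: Learning Dense Causal Graphs with Many Hidden Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Feigenbaum et al. showed that d-separating sets are rare in a random DAG of constant density. When some variables are hidden, such sets soon cease to exist. We prove that the graph can be learned efficiently all the same. We consider a linear Gaussian model on this random DAG, with $n$ nodes and i.i.d. symmetric edge weights bounded away from zero and infinity. Up to $n/\mathrm{polylog}(n)$ randomly chosen variables are hidden, and the others are recorded in arbitrary unknown units. From $n\,\mathrm{polylog}(n)$ observational samples, a polynomial-time algorithm finds, with high probability, every hidden variable and the exact parent set of every node after the first $\mathrm{polylog}(n)$. Its main idea is that the regression coefficients of this Gaussian model behave like independent samples from a non-Gaussian one.

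## 1 Introduction

Causal discovery is best understood when the causal graph is sparse and all of its variables are measured. Feigenbaum et al. [9] examined what happens without sparsity. They considered a DAG in which each forward edge is present independently with probability $p$, and proved that the PC Algorithm has either low precision or exponential running time on it. They concluded that large graphs call for a better way of searching for d-separation.

Their motivating fields, epidemiology and finance, also have many unmeasured variables, and in that case no search can succeed. Once $O(\log n)$ hidden nodes have appeared in the causal order, no later observed node can be d-separated from any other (Theorem 2). The question is then whether any efficient method can learn a typical dense causal graph.

We give such a method for linear Gaussian models with random weights, a common simulation model in the field. Our main result (Theorem 1) has three features:

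1. **It recovers the hidden part of the graph exactly.** It finds the number of hidden variables and all edges into, out of and between them, with their directions. It also finds all edges between observed variables, except those among the first $\mathrm{polylog}(n)$ nodes.
2. **It tolerates a nearly linear number of hidden variables.** They may have parents, may be adjacent to one another, and need no children of their own.
3. **It is efficient.** It runs in polynomial time and uses a nearly linear number of samples. It is invariant under rescaling of the variables, and needs neither interventions nor non-Gaussian noise.

The algorithm benefits from density twice. First, a hidden variable with many children can almost be reconstructed. As a result, every noise term, including that of a hidden node, is close to a linear combination of observed variables. Second, the coefficients that such a combination places on early variables are nearly i.i.d. They follow the law of an edge weight when the combination isolates one noise term, and look more Gaussian when it mixes several. Independent component analysis (ICA), applied to these coefficients, therefore finds the structural equations.

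Section 2 defines the model and states the main theorem. Section 3 bounds the effect of the hidden variables. Section 4 presents and analyzes the algorithm, and Section 5 concludes. Two lemmas are proved in the appendix.

### 1.1 Related Work

The classical constraint-based methods are PC and, with hidden variables, FCI [19]. Recent algorithms need far fewer tests and can handle dense graphs [10, 17, 20]. Their guarantees assume that the observed distribution is described by a DAG on the observed variables. By Theorem 2, almost none of the d-separations they look for exist in our setting.

Rank constraints can reveal hidden variables in Gaussian models, under conditions that require pure children [7, 18]. Expansion can replace purity when observed variables have no children [4]. Non-Gaussian noise gives identifiability more generally [1, 16]. Other work identifies the parameters of models with hidden variables when the graph is already known [8, 12, 21].

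Closest to our setting is work on pervasive confounding [2, 6, 11], from which we take the idea that a hidden variable with many children can be estimated. Those papers aim at a sparse graph on the observed variables. To our knowledge, no earlier polynomial-time algorithm provably learns a dense Gaussian DAG together with a growing number of hidden nodes embedded in it.

Several of our tools are borrowed. Sorting variables by $R^2$ is due to Reisach et al. [15]. Janzing and Schölkopf [14] used the randomness of weights to detect confounding. Our unmixing routine is the fixed-point iteration of [13] with a random spectral start as in [3]; high moments were used to learn sparse dictionaries in [5]. Our final matching step is that of LiNGAM [16].

## 2 Setup and Definitions

Fix $0<p<1$, a constant $M\ge1$, and a symmetric law $\mu$ supported on $\{b:1/M\le|b|\le M\}$. Let $\xi$ be $0$ with probability $1-p$, and otherwise be drawn from $\mu$. Let $V=\{1,\dots,n\}$, and let $\xi_{uv}$, for $u<v$, be independent copies of $\xi$. The graph $G$ has the edge $u\to v$ iff $\xi_{uv}\neq0$, so it is the random DAG of [9]. The variables satisfy
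$$X_v=\sum_{u<v}\xi_{uv}X_u+\varepsilon_v,\qquad \varepsilon\sim\mathcal N(0,I_n).$$

A set $H\subseteq V$ is hidden, and $O=V\setminus H$ is observed. The algorithm receives $N$ independent samples of $(s_xX_x)_{x\in O}$, with the variables listed in an unknown order. The scales $s_x>0$ are arbitrary and unknown; for example, the data may be standardized. The algorithm knows $n$, $p$ and $\mu$.

Let $\sigma^2=\mathbb E\xi^2$. Since $\xi$ is symmetric and not Gaussian, there is a least $q\ge3$ for which the $q$-th cumulant $\kappa$ of $\xi/\sigma$ is nonzero, and $q$ is even. For independent copies $\xi_v$ and any vector $z$,
$$\mathbb E\Big(\sum_v z[v]\,\xi_v/\sigma\Big)^q=\Psi(z):=(q-1)!!\,\|z\|^q+\kappa\sum_v z[v]^q.\tag{1}$$
We use the polylogarithmic scales
$$\ell=\lceil\log^2n\rceil,\qquad k=\ell^{50q},\qquad n_0=k^{4q},\qquad L=n_0^2,$$
and put $\delta=\ell^2/k$. Implied constants depend only on $p$ and $\mu$. "W.h.p." means with probability tending to $1$ as $n\to\infty$.

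**Definition 1 (Scattered set).** $H$ is *scattered* if it avoids the first $L$ and last $L$ nodes, and contains at most $\ell$ of any $L$ consecutive nodes.

If each node is hidden independently with probability $\eta\le1/(L\log n)$, then $H$ is scattered w.h.p., since the failure probability is at most $2L\eta+n(L\eta)^\ell$. From now on, $H$ is any fixed scattered set.

**Theorem 1.** *Given $N=nL$ samples, Algorithm 1 uses polynomially many arithmetic operations and outputs a graph on $O$ and some new nodes. W.h.p., there is a bijection between the new nodes and $H$ under which every node $v>L$ has exactly the same parents in the output as in $G$.*

The exempt nodes are all observed and form an ancestral set. They pose an ordinary, fully observed problem of polylogarithmic size.

Our analysis writes every random variable in terms of the noise.

**Definition 2 (Noise coordinates).** Write the model as $AX=\varepsilon$, and let $a_u$ be column $u$ of $A$. Thus $a_u[u]=1$, $a_u[v]=-\xi_{uv}$ for $v>u$, and $a_u[v]=0$ for $v<u$. We identify $z\in\mathbb R^n$ with the random variable
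$$\langle z,\varepsilon\rangle=\sum_u\langle a_u,z\rangle X_u.$$
The linear combinations of the variables in $S\subseteq V$ form the space
$$\mathcal R_S=\{z:\langle a_u,z\rangle=0\text{ for all }u\notin S\}.$$
Let $P_S$ be the orthogonal projection onto $\mathcal R_S$, and let $Q_S=I-P_S$.

Covariance is now the standard inner product, and $\varepsilon_v$ is the basis vector $e_v$. The following facts follow from the definition and the triangularity of $A$.

**Lemma 1.** *The columns of $A$ are independent. The space $\mathcal R_S$ increases with $S$ and depends only on the columns outside $S$. Its vectors vanish after coordinate $\max S$.*

The sample covariance of $z$ and $z'$, taken without centering, is $z^\top\Omega z'$. Here $\Omega$ is the sample second-moment matrix of $\varepsilon$. It is independent of $A$, its law is rotation invariant, and w.h.p. [23]
$$\|\Omega-I\|=O(\sqrt{n/N})=O(1/n_0).\tag{2}$$

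## 3 Bounds on the Effect of Hidden Variables

Informally, hidden variables have three effects. They destroy exact d-separation (Theorem 2). They disturb each noise term only slightly (Theorem 3). Finally, this slight disturbance records which hidden parents the node has (Theorem 4).

### 3.1 Preliminaries

The algorithm will know the causal order only approximately, so it works with the following sets.

**Definition 3.** A *near-prefix* is a set $S\subseteq O$ containing every observed node up to $\max S-\ell$. A *near-interval* is a set $J\subseteq V$ containing every node between $\min J+10\ell$ and $\max J-10\ell$. A set $S$ *covers* $v$ if $S\supseteq O\cap[1,v+k]$.

There are $e^{O(\ell)}$ near-prefixes and near-intervals. Each concentration estimate involving such sets will concern a bounded number of them, and will fail with probability $e^{-\Omega(\ell^2)}$ for any fixed choice. By a union bound, these estimates hold w.h.p. for all choices at once. **We may therefore treat these sets as fixed, even though the algorithm selects them from the data.** We use standard scalar concentration inequalities as stated in [23].

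**Lemma 2.** *Let $a$ be $a_u$ or $\operatorname{sgn}(a_u)$, possibly with a fixed set of coordinates set to zero. If a subspace $\mathcal U$ is independent of $a_u$, then the projection of $a$ onto $\mathcal U$ has norm $O(\ell\sqrt{\dim\mathcal U})$, except with probability $e^{-\Omega(\ell^2)}$. In particular, $\langle a,z\rangle=O(\ell\|z\|)$ if $z$ is independent of $a_u$.*

*Proof.* Apply Hoeffding's inequality to each vector of an orthonormal basis of $\mathcal U$. The diagonal entry contributes at most $1$ to each inner product. ∎

Chernoff bounds and a union bound give the remaining facts we need about $G$.

**Lemma 3.** *W.h.p., the following hold.*

- *(a) In every interval of at least $2\ell$ nodes after $u$, at least a $p/2$ fraction are children of $u$.*
- *(b) Every $v>2\ell$ has an observed parent among the preceding $2\ell$ nodes.*
- *(c) Distinct nodes after $n_0$ have distinct sets of parents in $[1,n_0]$.*
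- *(d) Every $y>10n_0$ has at least $py/2$ parents. For each $u\le3n_0$, at least two of its parents after $3n_0$ are children of $u$.*

### 3.2 Bounds

The first bound uses the length-2 path argument of [9].

**Theorem 2.** *Let $x<y$ be observed. Given that they are nonadjacent, the probability that some subset of $O$ d-separates them is at most $(1-p^2)^{|H\cap[1,y)|}$.*

*Proof.* Each hidden $h<y$ is adjacent to both $x$ and $y$ independently with probability $p^2$. Such an $h$ is a noncollider on the path $x-h-y$, and no observed set blocks this path. ∎

Hence w.h.p. no observed node preceded by $3p^{-2}\log n$ hidden nodes can be d-separated from another observed node. A method that deletes an edge only upon finding a separating set deletes no edge at such a node.

The second bound shows that the noise terms can nevertheless be approximated. Put $\rho_j=\sum_{h\in H,\,h<j}1/(j-h)$.

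**Theorem 3.** *W.h.p., the following hold.*

*(i) If $j\le n+1$, $\rho_j\le1/\ell$, $S\supseteq O\cap[1,j)$, and $y$ is supported on $[1,j)$, then*
$$\|Q_Sy\|^2=O\Big(\sum_{h\in H,\,h<j}\frac{\langle a_h,y\rangle^2}{j-h}\Big).$$

*(ii) If $S$ covers $v$, then $\|Q_Se_v\|^2\le\delta$.*

*Proof.* For (i), we may take $S=O\cap[1,j)$. The columns $a_u$ with $u\ge j$ span all coordinates from $j$ on. So $Q_Sy$ is the projection of $y$ onto the range of the matrix $B$ whose columns are $a_h/\sqrt{j-h}$, for hidden $h<j$, restricted to the rows before $j$.

The rows of $B$ are independent and have squared norm at most $M^2\rho_j$. The matrix $\mathbb E B^\top B$ is diagonal, with entries at least $\nu=\min(1,\sigma^2)$.

We use the matrix Chernoff bound [22]. It states that if independent positive semidefinite $d\times d$ matrices have norm at most $R$, and their sum has expectation $\succeq\nu I$, then the sum is $\succeq(\nu/2)I$ except with probability $de^{-\nu/(8R)}$. Thus w.h.p. $B^\top B\succeq(\nu/2)I$ for all eligible $j$. It follows that
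$$\|Q_Sy\|^2=y^\top B(B^\top B)^{-1}B^\top y\le(2/\nu)\|B^\top y\|^2.$$

For (ii), we find $j\in(v,v+k]$ with $\rho_j=O(\ell\log n/k)$. If $v+k>n$, take $j=n+1$, for which $\rho_j=O(\ell\log n/L)$. Otherwise such a $j$ exists by averaging, because
$$\sum_{j=v+1}^{v+k}\rho_j=\sum_{t=1}^n\frac{|H\cap(v-t,v+k-t]|}{t}\le\ell(1+\log n).$$
Part (i) now gives $\|Q_Se_v\|^2=O(\rho_j)\le\delta$. ∎

The third bound says that the signs of a hidden column on one interval predict its entries elsewhere.

**Theorem 4.** *Let $S$ be a near-prefix, and let $h\in H$ satisfy $m:=\max S-h\ge2k$. Let $J$ be a near-interval of at least $\ell^2$ nodes, all after $h$ and covered by $S$. Let $w$ equal $\operatorname{sgn}(a_h)$ on $J$ and zero elsewhere. W.h.p., for all such choices:*

*(i) There is a positive $\theta=\Theta(|J|/m)$ such that, for every $v$ covered by $S$,*
$$(Q_Sw)[v]=\theta\,a_h[v]+O(\ell\sqrt\delta).$$

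*(ii) If $T\subseteq S$ is a near-prefix with $|S\setminus T|\le10k$, then $\|(P_S-P_T)w\|=O(\ell\sqrt k)$.*

*Proof.* Write $P'_S=P_{S\cup\{h\}}$ and $Q'_S=I-P'_S$. Both are independent of $a_h$. Let $g=P'_Sa_h$. The space $\mathcal R_S$ is the orthogonal complement of $g$ in $\mathcal R_{S\cup\{h\}}$, so
$$Q_Sw=Q'_Sw+\theta g,\qquad\theta=\langle g,w\rangle/\|g\|^2.$$
If $v$ is covered, then $\|Q'_Se_v\|\le\sqrt\delta$, and Lemma 2 gives
$$(Q'_Sw)[v]=O(\ell\sqrt\delta),\qquad g[v]=a_h[v]+O(\ell\sqrt\delta).$$

By Lemma 3(a), $\langle g,w\rangle=\Theta(|J|)$. An interval of at least $m/3$ nodes after $h$ is covered, so $\|g\|^2=\Omega(m)$. Also $\|g\|^2\le M^2(m+1)$, since $P'_S$ annihilates the coordinates after $\max S$. As $|J|\le m$, this proves (i).

For (ii), note that $\|w\|\le\sqrt m$, which suffices if $m\le22k$. Otherwise $\max T-h\ge m-11k\ge m/2$, so the argument above gives $\|P'_Ta_h\|^2=\Omega(m)$. Hence the minimum in
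$$\|P_Tw\|=\min_t\|P'_T(w-ta_h)\|$$
is attained at some $t=O(1)$. Using this $t$ in the corresponding formula for $S$,
$$\|(P_S-P_T)w\|^2=\|P_Sw\|^2-\|P_Tw\|^2\le\|(P'_S-P'_T)(w-ta_h)\|^2.$$
The projection $P'_S-P'_T$ is independent of $a_h$ and has rank at most $10k$. Lemma 2 completes the proof. ∎

## 4 Analysis of the Algorithm

The algorithm recovers the sign pattern of $A$. It first finds the rows, restricted to the observed columns. It then finds the beginning of each hidden column and follows that column to the end.

### 4.1 Unmixing

We use one subroutine twice. Given an approximation of $\Psi$ on a subspace, it finds the coordinate vectors lying close to that subspace.

**Lemma 4 (Unmix).** *Let $\mathcal U\subseteq\mathbb R^d$ have dimension $r$, where $d\le n$. Let $\gamma_v$ be the projection of $e_v$ onto $\mathcal U$, and let $1/n\le\tau=o(1)$ be a tolerance. Suppose we are given a degree-$q$ form $f$, in some orthonormal coordinates of $\mathcal U$, such that*
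$$|f(z)-\Psi(z)|\le\min\{\tau^{3/2},(r+\ell)^{-q/2}\}\quad\text{for all unit }z\in\mathcal U.$$
*A randomized polynomial-time procedure, Unmix, returns a list of unit vectors with the following properties, except with probability $e^{-n}$.*

- *Each output is within $O(\tau^{3/2})$ of $\pm\gamma_v/\|\gamma_v\|$ for some $v$ with $\|\gamma_v-e_v\|^2=O(\tau)$.*
- *Every $v$ with $\|\gamma_v-e_v\|^2\le\tau$ is represented in this way.*

### 4.2 The Algorithm

To *round* a vector at level $t$ is to replace its entries of absolute value below $t$ by $0$, and the others by their signs. Let $\hat\Sigma$ be the sample covariance matrix of the data.

**Algorithm 1.**

**Step 1: Sort and calibrate.** Sort the observed variables by increasing $\hat\Sigma_{xx}(\hat\Sigma^{-1})_{xx}$. Let $\operatorname{rk}(x)$ be the position of $x$, and let $S_i=\{x:\operatorname{rk}(x)\le i\}$. Rescale each variable so that
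$$(\hat\Sigma^{-1})_{xx}=\sigma^2(|O|-\operatorname{rk}(x)+1).$$
For a linear combination $z$ of observed variables, let $\lambda_x(z)$ be its coefficient on the rescaled variable $x$.

**Step 2: Find the rows.** Each multiple $i$ of $k$ with $2n_0\le i<|O|$ defines a *window*. Let $\hat{\mathcal W}$ be the span of the least-squares residuals of $S_{i+10k}\setminus S_i$ on $S_i$, with sample covariance as inner product. Run Unmix on $\hat{\mathcal W}$ with tolerance $\delta$ and
$$f(z)=\frac1{n_0}\sum_{x\in S_{n_0}}(\lambda_x(z)/\sigma)^q.$$
Round the coefficient vector of each output at level $\ell^{-2}$. The distinct results over all windows, up to sign, are the *rows*. Fix a sign for each.

For a row $v$, let $\hat t(v)$ be the largest rank in its support. The *core* of window $i$ consists of the rows with $\hat t\in(i+k,i+7k]$. For each core row $v$, let $z_v$ be an output of that window which rounds to $v$, negated if necessary.

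**Step 3: Start the hidden columns.** Consider each window with $i+10k\le|O|$. Let $\hat Q$ be the matrix on its core with zero diagonal, whose $(v,v')$ entry is minus the sample covariance of $z_v$ and $z_{v'}$. Cut $(i+5k,i+6k]$ into $\ell^2$ equal parts. The rows whose $\hat t$ lies in one part form a *block*. For each block $J$:

- Let $\mathcal E$ be the span of the eigenvectors of $\hat Q_{JJ}$ with eigenvalue at least $k^{-1/4}$.
- Run Unmix on $\mathcal E$ with tolerance $k^{-1/8}$ and $f(y)=|J|^{-1}\sum_{v\in J}(\sqrt{|J|}\,y[v])^q$.
- For each output $y$, round $\sigma\sqrt{|J|}\,y$ at level $1/\ell$ and pad it with zeros to obtain $w$. If $\|\hat Qw\|_\infty\ge\ell^{-3}$, the block *proposes* the rounding of $\hat Qw$ at level $\ell^{-4}$.

Keep the vectors that more than half of the blocks propose, up to sign, and that vanish on the core rows with $\hat t\le i+2k$. Extend them by zeros to the rows with $\hat t\le i+k$.

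**Step 4: Continue the hidden columns.** Take each kept vector, and let $b$ be the least value of $\hat t$ on its support. Process the remaining rows $v$ in increasing order of $\hat t$, as follows.

Let $J$ consist of the rows with $\hat t$ strictly between $(b+\hat t(v))/2$ and $\hat t(v)$. Let $w$ be the current vector restricted to $J$, and let $U=S_{\hat t(v)/3}$. Take $z_v$ from a window with $v$ in its core. Writing $r_{ux}$ for the entry of row $u$ in column $x$, compute
$$D=\frac1{|U|}\sum_{x\in U:\ r_{vx}=0}\lambda_x(z_v)\sum_{u\in J}r_{ux}w[u].$$
Set entry $v$ to the rounding of $-D$ at level $1/\ell$. The distinct completed vectors, up to sign, are the hidden columns.

**Step 5: Match rows to columns.** While more than $10n_0$ rows remain, find a column with exactly one nonzero entry among them. Match that column with that row, and remove both. Output one node for each column. The parents of a matched column are the other columns in the support of its row.

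If any step cannot be carried out, the algorithm stops and fails. Every step takes polynomial time.

### 4.3 Performance

All statements in this subsection hold w.h.p. Let $t(v)=|O\cap[1,v]|$. Because Step 1 only rescales variables, there are numbers $\omega_x>0$ with
$$\lambda_x(z)=\omega_x\langle a_x,z\rangle.$$

**Lemma 5 (Step 1).**

- *(i) If $x,y\in O$ and $y\ge x+\ell$, then $\operatorname{rk}(y)>\operatorname{rk}(x)$.*
- *(ii) For all $x\in O$, we have $\ell^{-1}\le\omega_x\le\ell^2$.*
- *(iii) For $x\le n/2$, we have $\omega_x=\bar\omega_x+O(\ell/\sqrt n)$, where $\bar\omega_x=1+O(\ell/L)$ depends only on the hidden columns.*

In particular, every $S_i$ is a near-prefix, and $|\operatorname{rk}(x)-t(x)|\le\ell$.

For window $i$, write $S=S_i$ and $S'=S_{i+10k}$. Let $\mathcal W$ be the orthogonal complement of $\mathcal R_S$ in $\mathcal R_{S'}$, and let $\gamma_v$ be the projection of $e_v$ onto $\mathcal W$. The space $\hat{\mathcal W}$ is the same complement, taken with respect to $\Omega$. Put $\mathcal W^+=\mathcal W+\hat{\mathcal W}$. This space has dimension at most $20k$ and is independent of the columns in $S$.

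**Lemma 6 (Step 2).** *Up to sign, each output of Unmix in window $i$ has the form*
$$\gamma_v/\|\gamma_v\|+\Delta,\qquad\Delta\in\mathcal W^+,\quad\|\Delta\|=O(\delta^{3/2}),\tag{3}$$
*for a node $v>n_0$. Its coefficient vector rounds to $(\operatorname{sgn}a_x[v])_{x\in O}$. Every node with $t(v)\in[i+k/2,i+8k]$ occurs, is covered by $S'$, and satisfies $\gamma_v=P_{S'}e_v$.*

*Proof.* For a unit vector $z\in\hat{\mathcal W}$, we have $\|P_Sz\|^2=z^\top(I-\Omega)P_Sz$. By (2), $\|P_Sz\|=O(1/n_0)$. Hence a sample-orthonormal basis of $\hat{\mathcal W}$ is within $O(1/n_0)$, in operator norm, of an orthonormal basis of $\mathcal W$.

The first $n_0+\ell$ nodes lie in $S$, so their noise terms lie in $\mathcal R_S$. Thus $\mathcal W$ vanishes on those coordinates, which include $S_{n_0}$. Condition on $\Omega$ and on the columns outside $S$. By (1), for $x\in S_{n_0}$ and unit $z\in\hat{\mathcal W}$,
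$$\mathbb E(\langle a_x,z\rangle/\sigma)^q=\Psi(z)+O(1/n_0).$$

Fix an orthonormal basis of $\hat{\mathcal W}$. The inner products of $a_x$ with its vectors are $O(\ell)$ by Lemma 2. After truncation at that level, Hoeffding's inequality shows that each empirical moment of degree $q$, averaged over $x\in S_{n_0}$, has error $O(\ell^{q+1}/\sqrt{n_0})$. Together with Lemma 5(iii), this shows that $f$, transferred to $\mathcal W$ through the nearby bases, differs from $\Psi$ on the unit sphere by
$$O(k^{q/2}\ell^{q+1}/\sqrt{n_0})\le k^{-q}.$$
Lemma 4 therefore applies. It gives (3), with $\|\gamma_v-e_v\|=O(\sqrt\delta)$.

If $t(v)\in[i+k/2,i+8k]$, then $v>\max S$ and $S'$ covers $v$. So $\gamma_v=P_{S'}e_v$, and $v$ occurs by Theorem 3(ii).

It remains to check the rounding. For any output, we claim that $\langle a_x,\gamma_v\rangle=a_x[v]+O(\ell\sqrt\delta)$ for all $x\in O$.

- If $x\in S$, apply Lemma 2 to $\gamma_v-e_v$.
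- If $x\in S'\setminus S$, then $a_x\perp\mathcal R_S$, so $\langle a_x,\gamma_v\rangle=\langle a_x,P_{S'}e_v\rangle$. Apply Lemma 2 to $Q_{S'}e_v$, whose norm is $O(\sqrt\delta)$.
- If $x\notin S'$, then $x>\max S'-\ell$. So $a_x$ has norm $O(\sqrt\ell)$ on the coordinates up to $\max S'$, and Cauchy–Schwarz suffices.

Also $\langle a_x,\Delta\rangle=O(\ell\sqrt k\,\delta^{3/2})$. For $x\in S$, this is Lemma 2 applied to $\mathcal W^+$. For $x\notin S$, it holds because $a_x$ has norm $O(\sqrt k)$ on the coordinates up to $\max S'$.

The total error is $O(\ell^2/\sqrt k)$. Nonzero entries of $A$ have absolute value at least $1/M$, so Lemma 5(ii) shows that the rounding is correct. ∎

By Lemma 3(c), the rows correspond one-to-one to a set of nodes, and this set includes every node after $3n_0$. By Lemma 3(b),
$$t(v)-3\ell\le\hat t(v)\le t(v)+\ell.$$
Consequently, the sets $J$ in Steps 3 and 4 are near-intervals, and the last sentence of Lemma 6 applies to every core row.

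Changing the sign of a row changes only the sign of that row in the later steps. We may therefore assume that all rows have their true signs.

**Lemma 7 (Step 3).** *Each vector kept in window $i$ equals $\pm\operatorname{sgn}(a_h)$ on all rows with $\hat t\le i+7k$, for some $h\in H$ with $t(h)\le i+6k+O(\ell)$. Every hidden node arises in some window.*

*Proof.* Write $Q=Q_{S'}$. On the core, $|Q_{vv'}|\le\delta$, and $\langle\gamma_v,\gamma_{v'}\rangle=-Q_{vv'}$ for $v\ne v'$. By (2) and (3), the off-diagonal entries of $\hat Q-Q$ are $O(\delta^{3/2})$. Hence, on the core,
$$\text{every row of }\hat Q-Q\text{ has norm }O(\ell^3/k),\quad\text{and}\quad\|\hat Q-Q\|=O(\ell^3/\sqrt k).\tag{4}$$

Call a block *clean* if no hidden node lies in $[\min J,\max J]$. At most $2\ell$ of the $\ell^2$ blocks are not clean. Call $h\in H$ a *target* if $t(h)\in(i+3k,i+4k]$.

Fix a clean block $J$. Let $H_J$ be the set of hidden nodes among the $L$ nodes preceding it, so $|H_J|\le\ell$. Let $\mathcal E_0\subseteq\mathbb R^J$ be spanned by the restrictions $a_h[J]$, for $h\in H_J$.

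*The space $\mathcal E$ is close to a subspace of $\mathcal E_0$.* Take $j=\max J+1$. Then $\rho_j\le\ell/|J|+O(\ell\log n/L)\le1/\ell$. For a unit vector $y\in\mathbb R^J$ orthogonal to $\mathcal E_0$, Theorem 3(i) gives
$$\|Qy\|^2=O(k\ell\log n/L)\le k^{-2}.$$
By symmetry, $Q_{JJ}y'$ is within $\|y'\|/k$ of $\mathcal E_0$ for every $y'$.

A unit vector $y\in\mathcal E$ equals $\hat Q_{JJ}y'$ for a unique $y'\in\mathcal E$, and $\|y'\|\le k^{1/4}$. By (4), each entry of $y$ is within $O(\ell^3k^{-3/4})$ of the corresponding entry of the projection of $Q_{JJ}y'$ onto $\mathcal E_0$. This projection depends linearly on $y$.

Because $J$ is clean, the entries $a_h[v]$, for $h\in H_J$ and $v\in J$, are i.i.d. By Hoeffding's inequality, all their empirical mixed moments of degree at most $q$, averaged over $v$, have error $O(\ell/\sqrt{|J|})$. In particular, the Gram matrix of the vectors $a_h[J]/(\sigma\sqrt{|J|})$ is within $O(\ell^3/\sqrt k)$ of the identity.

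Express the projection above in terms of these vectors. This gives a linear map $\mathcal E\to\mathbb R^{H_J}$ whose singular values are $1+O(\ell^3k^{-1/4})$. Let $\iota$ be the nearest isometry. For unit $y\in\mathcal E$ and all $v\in J$,
$$\sigma\sqrt{|J|}\,y[v]=\sum_{h\in H_J}\iota(y)[h]\,a_h[v]+O(\ell^4k^{-1/4}).\tag{5}$$
The sum in (5) is $O(\sqrt\ell)$. Using the moment estimates and (1), we obtain
$$|f(y)-\Psi(\iota(y))|=O(\ell^{q/2+4}k^{-1/4})\le k^{-1/5}.$$
So Lemma 4 applies to $\iota(\mathcal E)$. Each output has $\iota(y)$ within $O(k^{-1/16})$ of $\pm e_h$ for some $h\in H_J$. By (5), it yields $w=\pm\operatorname{sgn}a_h[J]$ exactly.

*Every target is found.* For a target $h$ and $w=\operatorname{sgn}a_h[J]$, Theorem 4(i) and (4) give
$$(\hat Qw)[v]=\theta a_h[v]+O(\ell^3/\sqrt k)\quad\text{on the core},\tag{6}$$
with $\theta=\Theta(\ell^{-2})$. Since $Q_{JJ}\succeq0$, the eigenvalues of $\hat Q_{JJ}$ outside $\mathcal E$ have absolute value at most $k^{-1/4}$. So $\hat Q_{JJ}w$ is within $k^{-1/4}\|w\|$ of $\mathcal E$.

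By (6), the normalized vector $a_h[J]$ is then within $O(\ell^2k^{-1/4})$ of $\mathcal E$. By (5), $e_h$ is within $O(\ell^4k^{-1/4})$ of $\iota(\mathcal E)$. Thus Unmix finds $h$, and (6) shows that the block proposes $\pm\operatorname{sgn}a_h$.

*Only true columns are kept.* Equation (6) holds for every $h\in H_J$, with its own $\theta>0$. A proposal requires $\theta=\Omega(\ell^{-3})$, in which case the rounding is exact. So a clean block proposes only true sign patterns. A vector proposed by a majority is proposed by some clean block, and every target is proposed by a majority.

Finally, suppose that the pattern of $h$ vanishes on the core rows with $\hat t\le i+2k$. Lemma 3(a) forces $t(h)>i+3k/2$, so extending by zeros is correct. Every target passes this test, and every hidden node is a target of some window. ∎

**Lemma 8 (Step 4).** *Each kept vector is completed to $\pm\operatorname{sgn}(a_h)$ on all rows.*

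*Proof.* Assume that the sign is $+$ and that all entries before the one for $v$ are correct. Then $w$ is exactly $\operatorname{sgn}(a_h)$ on $J$. Let $S,S'$ belong to the window supplying $z_v$, and put $m=\max S'-h$.

We have $b=t(h)+O(\ell)$ and $\hat t(v)-b\ge k/2$. It follows that $m\ge2k$, that $|J|=\Theta(m)$, and that $J$ lies after $h$ and is covered by $S'$. Moreover, $U\subseteq S\cap[1,n/2]$, all of $U$ precedes $J\cup\{v\}$, and $|U|=\Omega(|J|)$.

The statistic of Step 4 is the value at $z_v$ of the linear functional
$$D(z)=\frac1{|U|}\sum_{x\in U}\omega_x\,\mathbf 1\{a_x[v]=0\}\,\langle a_x,z^\circ\rangle\,\langle\operatorname{sgn}a_x,w\rangle,$$
where $z^\circ=z-z[v]e_v$. The indicator allows us to replace $z$ by $z^\circ$.

Condition on $\Omega$ and on all columns outside $U$, and fix $z$. With $\bar\omega_x$ in place of $\omega_x$, the summands are independent. Since $v\notin J$ and the entries are symmetric, the summand for $x$ has mean
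$$\bar\omega_x(1-p)\,\mathbb E|\xi|\,\langle z,w\rangle.$$
It has subexponential norm $O(\|z^\circ\|\sqrt{|J|})$, being bounded by a product of two subgaussian variables. Bernstein's inequality bounds the deviation of the average by $O(\ell\|z^\circ\|)$.

By Lemma 2, each summand is $O(\ell^2\|z^\circ\|\sqrt{|J|})$. So restoring $\omega_x$ costs $O(\ell^3\|z^\circ\|)$, by Lemma 5(iii). Therefore
$$D(z)=c_0\langle z,w\rangle+O(\ell^3\|z^\circ\|),\tag{7}$$
where $c_0=\Theta(1)$ is positive and does not depend on $z$.

Apply (7) first to $\gamma_v$. We have $\|\gamma_v^\circ\|\le\sqrt\delta$ and $\langle\gamma_v,w\rangle=-(Q_{S'}w)[v]$. By Theorem 4(i),
$$D(\gamma_v)=-c_0\theta\,a_h[v]+O(\ell^3\sqrt\delta),\qquad\theta=\Theta(1).$$

Next we bound $D$ on $\mathcal W^+=\mathcal W\oplus P_S\hat{\mathcal W}$. By Theorem 4(ii), the projection of $w$ onto $\mathcal W$ has norm $O(\ell\sqrt k)$.

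Given $A$, the law of $\Omega$ is invariant under rotations of $\mathcal R_S$ that fix its orthogonal complement. Hence $P_S\hat{\mathcal W}$ is a uniformly oriented subspace of $\mathcal R_S$, of dimension at most $10k$. The projection of $w$ onto it has norm $O(\ell\sqrt{k/|S|}\,\|w\|)=O(\ell\sqrt k)$.

Applying (7) to an orthonormal basis of $\mathcal W^+$ now shows that $D$ has norm $O(\ell^3\sqrt k)$ on that space. By (3),
$$-D(z_v)=\Theta(1)\,a_h[v]+O\big(\ell^3\sqrt\delta+\ell^3\sqrt k\,\delta^{3/2}\big).$$
The error is $o(1/\ell)$, so entry $v$ is correct. Only exact signs pass from one iteration to the next, and errors do not accumulate. ∎

*Proof of Theorem 1.* Distinct hidden columns have distinct supports, since each begins at its own row. By Lemmas 6–8, we therefore know the support of each of the $n$ columns of $A$ on a set of rows containing every node after $3n_0$.

We show by induction that Step 5 always matches column $u$ with row $u$. A match is available, because the column of the last remaining node has only its diagonal entry left.

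Suppose that column $u$ has exactly one remaining entry. If row $u$ was found in Step 2, then it still remains, and that entry is the diagonal one. Otherwise $u\le3n_0$. More than $10n_0$ rows remain, so some $y>10n_0$ remains. Its parents after $3n_0$ also remain, since each of their columns has had at least two entries throughout. By Lemma 3(d), column $u$ then has two remaining entries, a contradiction.

When Step 5 stops, the same argument shows that any remaining node has at most $13n_0$ parents. By Lemma 3(d), its index is $O(n_0)$, which is less than $L$. So every node after $L$ has been matched. The off-diagonal support of its row is exactly its parent set. ∎

## 5 Conclusion

In a dense random DAG, a logarithmic number of hidden variables is enough to remove d-separation from all later nodes. We have shown that the graph can still be recovered, hidden nodes included, when a nearly linear number of variables is hidden. Polynomial time and a nearly linear number of samples suffice.

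The result has limits. It is asymptotic, and we have not optimized the very large exponents in the polylogarithms. It relies on the weights being independent and identically distributed in noise units. The covariance matrix in this model is exponentially ill-conditioned, so the data and arithmetic must have high precision. We leave open whether an efficient algorithm can tolerate a constant fraction of hidden variables.

## Appendix A: Proofs

### Proof of Lemma 4

Let $\zeta$ be the error bound in the hypothesis, and put
$$\hat F(z)=\frac{f(z)-(q-1)!!\,\|z\|^q}{\kappa},\qquad F(z)=\sum_vz[v]^q.$$
By polarization, the symmetric tensors of $\hat F$ and $F$ on $\mathcal U$ differ by $O(\zeta)$ in operator norm. If $P$ is the projection onto $\mathcal U$, the derivatives within $\mathcal U$ are
$$\nabla F(z)=qP\big(z[v]^{q-1}\big)_v,\qquad\nabla^2F(z)=q(q-1)P\operatorname{diag}\big(z[v]^{q-2}\big)P.$$

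A *power step* replaces $z$ by $\nabla\hat F(z)/\|\nabla\hat F(z)\|$. One trial of Unmix proceeds as follows.

1. Draw a standard Gaussian vector $g\in\mathcal U$, and take a top unit eigenvector of $\nabla^2\hat F(g)$.
2. Perform $\ell$ power steps, obtaining $z$.
3. If $\hat F(z)\ge1-3q\tau$, perform one more power step and output the result.

Write $\bar\gamma_v=\gamma_v/\|\gamma_v\|$. Suppose that a unit vector $z\in\mathcal U$ has $\|z-e_v\|\le\beta$, with $\beta$ sufficiently small. The coordinates of $(z[u]^{q-1})_u$ other than $v$ have total norm at most $\beta^3$. So
$$\text{one power step takes }z\text{ to within }O(\beta^3+\zeta)\text{ of }\bar\gamma_v.\tag{8}$$
The same holds with all signs reversed.

If a trial is accepted, then $\max_vz[v]^2\ge F(z)\ge1-4q\tau$. Thus $z$ is within $O(\sqrt\tau)$ of some $\pm e_v$, and (8)proves the first assertion.

For the second assertion, suppose $\|\gamma_v-e_v\|^2\le\tau$. Write $g=t\bar\gamma_v+g'$ with $g'\perp\bar\gamma_v$. For any fixed $C$, the following hold together with probability $n^{-O(1)}$:
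$$C\sqrt{\log n}\le t\le2C\sqrt{\log n},\qquad\|g'\|_\infty\le3\sqrt{\log n},\qquad\|g\|^2=O(r+\ell).$$
For large $C$, this gives $g[v]\ge t/2$ and $|g[u]|\le4t/C$ for $u\ne v$. The error in the Hessian is $O(\zeta\|g\|^{q-2})=o(1)$.

Hence $\nabla^2\hat F(g)$ is a positive multiple of $\gamma_v\gamma_v^\top+O(C^{-2})$. Its top eigenvector is within an arbitrarily small constant of $\pm e_v$ if $C$ is large enough.

Since $\|\bar\gamma_v-e_v\|\le\sqrt{2\tau}$, iterating (8) brings $z$ within $2\sqrt\tau$ of $\pm e_v$. Then $F(z)\ge1-2q\tau$, and the trial is accepted. Polynomially many trials therefore find every such $v$, except with probability $e^{-n}$. ∎

### Proof of Lemma 5

The sorting score is scale invariant, so we work in the units of the model. Let $K$ and $\hat K$ be the inverses of the population and sample covariance matrices of $X_O$. Then
$$K_{xx}=\max_{0\ne z\in\mathcal R_O}\frac{\langle a_x,z\rangle^2}{\|z\|^2}=\|P_Oa_x\|^2.$$
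The set $O$ covers every node. By Theorem 3(ii) and Lemma 2, $(P_Oa_x)[v]=a_x[v]+O(\ell\sqrt\delta)$ for all $v$. Put $m_x=n-x+1$. Using the diagonal entry and Lemma 3(a), we get
$$\max\{1/2,\ \Omega(m_x/\ell)\}\le K_{xx}\le M^2m_x.\tag{9}$$
By (2), the sample variances and the numbers $\hat K_{xx}$ are within factors $1+o(1)$ of their population values.

**(i)** Write $\|X_v\|$ for the standard deviation of $X_v$ given the weights. By (9), it suffices to show that $\|X_y\|>n\|X_x\|$ whenever $y\ge x+\ell$.

Let $T_v=\sum_{u<v}\|X_u\|^2$. Given the weights into earlier nodes, the quantity $\|\sum_u\xi_{uv}X_u\|^2$ has mean $\sigma^2T_v$ and second moment at most $3M^4T_v^2$. By the Paley–Zygmund inequality, there is a constant $c>0$ such that $\|X_v\|^2\ge cT_v$ with conditional probability at least $c$. Call such a node a *success*. Each success multiplies $T_v$ by at least $1+c$, and w.h.p. every interval $(x,x+\ell)$ contains $\Omega(\ell)$ successes.

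Take every $C$-th success in this interval, for a large constant $C$, and discard the first half of them. This leaves nodes $u_1<\dots<u_r$, with $r=\Omega(\ell)$, such that
$$\|X_{u_{i+1}}\|\ge4M^2\|X_{u_i}\|,\qquad\|X_{u_1}\|\ge e^{\Omega(\ell)}\|X_x\|.$$

Draw the potential weights into $y$ in advance. Reveal everything about the edges into $y$ except which of the edges $u_i\to y$ are present. Two different outcomes give variables $X_y$ at distance at least
$$\|X_{u_1}\|/(2M)>2n\|X_x\|.$$
So at most one outcome has $\|X_y\|\le n\|X_x\|$. Its probability is at most $\max(p,1-p)^r=e^{-\Omega(\ell)}$. A union bound over pairs proves (i).

**(ii)** By definition,
$$\omega_x^2=\sigma^2(|O|-\operatorname{rk}(x)+1)/\hat K_{xx}.$$
By (i), the numerator lies between $\Omega(m_x/\ell)$ and $O(\ell m_x)$. Together with (9), this places $\omega_x^2$ between $\Omega(1/\ell)$ and $O(\ell^2)$, which proves (ii).

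**(iii)** The projection $P_O$ depends only on the hidden columns. The Hanson–Wright inequality gives
$$K_{xx}=\sigma^2\sum_{v>x}(P_O)_{vv}+O(\ell\sqrt n).$$
Given the weights, $NK_{xx}/\hat K_{xx}$ is the normalized residual sum of squares of a Gaussian regression. It has a chi-square law with $N-|O|+1$ degrees of freedom, and so equals $(N-|O|+1)(1+O(\ell/\sqrt N))$.

For $x\le n/2$, define
$$\bar\omega_x^2=\frac{N-|O|+1}{N}\cdot\frac{|O|-t(x)}{\sum_{v>x}(P_O)_{vv}}.$$
Since $\operatorname{tr}Q_O=|H|=O(n\ell/L)$, the numerator and denominator of the second fraction both equal $n-x-O(n\ell/L)$. Hence $\bar\omega_x=1+O(\ell/L)$. The two concentration estimates, together with $|\operatorname{rk}(x)-t(x)|\le\ell$, give $\omega_x=\bar\omega_x+O(\ell/\sqrt n)$. ∎
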